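# Discrete Randomization in the War of Attrition under Uncertainty: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Décamps, Gensbittel, and Mariotti (2022) consider a two-player war of attrition whose payoffs depend on a linear diffusion and satisfy integrability, single-crossing, second-mover-advantage, and Lipschitz conditions. They show that, if the players' stand-alone exit thresholds differ, then in every Markov-perfect equilibrium the stopping intensities are purely atomic above the players' stopping regions, with interlaced atoms. We give a short proof of this theorem. It needs no prior regularity result for the value functions, and it rules out accumulation of the atoms by a telescoping sum. The same sum bounds the distance between these atoms from below, over compact sets and uniformly across equilibria. We also rederive the variational characterization of equilibria with finitely many atoms lying above a stopping interval.

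**Keywords:** War of Attrition, Mixed-Strategy Equilibrium, Local Time.

## 1 Introduction

In a war of attrition, waiting is costly but each player would like the other to give up first. Contests between animals (Maynard Smith (1974)) and exit from a shrinking market (Ghemawat and Nalebuff (1985)) are classical instances. With deterministic payoffs, even unequal players may randomize over a whole interval of dates (Hendricks, Weiss, and Wilson (1988)).

Décamps, Gensbittel, and Mariotti (2022), hereafter DGM, discovered that Brownian uncertainty changes this picture. Suppose that the conditions recalled in Section 2 hold, and that the two players would exit at different thresholds against an opponent who never concedes. Then, above the states where someone concedes for sure, equilibrium randomization occurs only at isolated points, which belong to the two players in turn. This is DGM's Theorem 2, together with their Corollary 1.

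Our main contribution is a simpler proof of both statements, which we collect in Theorem 1. We keep DGM's geometric picture, in which value functions are made of tangent lines, and remove the two demanding parts of their argument.

First, to join successive tangent lines, DGM prove that equilibrium value functions are continuous over the whole state space (their Proposition 2). This takes several lemmas, an integral test for additive functionals, and a case analysis at the boundaries of the stopping regions. We do without this result. A diffusion accumulates no local time at the endpoints of an interval before leaving it, so the strong Markov property determines the value function over the *closed* interval. Adjacent tangent lines then meet automatically.

Second, to exclude an interior accumulation point, DGM study the asymptotics of a nonlinear recursive inequality and compare the gaps between atoms with the harmonic series. We observe that the logarithm of the ratio of two adjacent gaps is bounded by a constant times their total length. These bounds telescope, so the gaps cannot shrink to zero within a compact set. This also yields a lower bound on the gaps that is common to all equilibria (Corollary 1).

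The whole proof consists of Appendix A and the three steps that open Appendix B. It uses no result of DGM. For completeness, we also prove their variational characterization (Theorem 2 below), on which Theorem 1 does not depend.

### Related Literature

Murto (2004) analyzes pure-strategy equilibria of an exit game driven by a diffusion. Georgiadis, Kim, and Kwon (2022) rule out mixed equilibria with absolutely continuous intensities when firms are asymmetric. Existence of equilibria in Markovian randomized stopping times is established by Christensen and Schultz (2024) and by Décamps, Gensbittel, and Mariotti (2026). The preprint of the latter paper obtains continuity of best-reply values, off the opponent's stopping region, from the theory of Snell envelopes, which we do not need either.

From DGM we take the model, the statements of both theorems, the tangent-line picture, and the idea of deriving indifference from the extreme quantiles of a mixed strategy. Our proof of Theorem 2 rests, like theirs, on the Itô–Tanaka formula. The change of variable is that of Dayanik and Karatzas (2003). DGM has been revised under another title (Décamps, Gensbittel, and Mariotti (2023)). Our numbering and comparisons refer to the 2022 version, the only one whose proofs we have examined.

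Section 2 sets up the model, Section 3 defines strategies and equilibria, and Section 4 states the main results. Appendices A and B contain the proofs.

## 2 The Model

### 2.1 A War of Attrition under Uncertainty

Two players observe a diffusion

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$$

over an interval $\mathcal I\equiv(\alpha,\beta)$ with natural endpoints, where $b$ and $\sigma>0$ are continuous. We work on the canonical space, with shift operators $\theta_t$. We write $\mathcal T$ for the set of stopping times of the augmented natural filtration and $\tau_S$ for the entry time of a closed set $S$.

Throughout, $j$ is the opponent of player $i$. If they plan to concede at times $\tau^i$ and $\tau^j$, player $i$ receives

$$J^i(x,\tau^i,\tau^j)\equiv\mathbf E_x\Big[1_{\{\tau^i\le\tau^j\}}\,\mathrm e^{-r\tau^i}R^i(X_{\tau^i})+1_{\{\tau^i>\tau^j\}}\,\mathrm e^{-r\tau^j}G^i(X_{\tau^j})\Big].$$

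Here $r>0$, $R^i\in\mathcal C^2(\mathcal I)$, $G^i$ is continuous, and payoffs at an infinite time are zero. Player $i$'s *stand-alone value* is $V_{R^i}(x)\equiv\sup_{\tau\in\mathcal T}\mathbf E_x[\mathrm e^{-r\tau}R^i(X_\tau)]$.

### 2.2 Technical Assumptions

**Properties of the Diffusion.** Let $\mathcal Lg\equiv bg'+\frac12\sigma^2g''$. We use the following classical facts (Borodin and Salminen (2002, Chapter II)). The equation $\mathcal Lg=rg$ has two positive solutions $\psi$ and $\phi$, the first increasing from $0$ to $\infty$ and the second decreasing from $\infty$ to $0$. If $T$ is the exit time from $(a,c)\subset\mathcal I$, then, for any function $g$,

$$x\mapsto\mathbf E_x[\mathrm e^{-rT}g(X_T)],\qquad x\in[a,c]\cap\mathcal I,\tag{1}$$

is a linear combination of $\psi$ and $\phi$. It is a multiple of $\phi$ if $c=\beta$, and a multiple of $\psi$ if $a=\alpha$.

The ratio $F\equiv\psi/\phi$ is an increasing $\mathcal C^2$ diffeomorphism from $\mathcal I$ onto $(0,\infty)$, and we set $F(\alpha)\equiv0$. Define the *transform* of a function $g$ by $\hat g\equiv(g/\phi)\circ F^{-1}$. Then $\hat\phi(y)=1$ and $\hat\psi(y)=y$, and differentiation gives

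$$\hat g''\circ F=\frac{2(\mathcal Lg-rg)}{\sigma^2\,\phi\,(F')^2},\qquad g\in\mathcal C^2(\mathcal I).\tag{2}$$

**Assumptions on Payoffs.** For $i=1,2$, we assume:

- **H1.** For each $x$, $\mathbf E_x[\sup_{t}\mathrm e^{-rt}(|R^i|+|G^i|)(X_t)]<\infty$, and $\mathrm e^{-rt}R^i(X_t)\to0$ $\mathbf P_x$-almost surely as $t\to\infty$.
- **H2.** For some $x_0^i\in\mathcal I$, $\mathcal LR^i-rR^i$ is negative over $(\alpha,x_0^i)$ and positive over $(x_0^i,\beta)$. Moreover, $R^i$ takes a positive value.
- **H3.** $G^i\ge V_{R^i}$.
- **H4.** $b$, $\sigma$, and $(R^i)''$ are locally Lipschitz.

These conditions all hold in DGM's setting. The last clause of H2 is implicit in their exit threshold belonging to $\mathcal I$, and the rest is contained in their A1–A4, A6, and A8. We do not use their A5 and A7, the strict inequality in A6, or differentiability of $G^i$.

**The Stand-Alone Thresholds.** By H1 and dominated convergence, $\mathbf E_x[\mathrm e^{-r\tau_{\{x'\}}}]R^i(x')\to0$ as $x'$ tends to $\alpha$ or $\beta$. By (1), this means that $\hat R^i(0+)=0$ and $\hat R^i(y)=o(y)$ at infinity. By H2 and (2), $\hat R^i$ is strictly concave up to $F(x_0^i)$ and strictly convex afterwards. Being $o(y)$, it has negative slope over $[F(x_0^i),\infty)$. As it takes a positive value, it has a unique maximizer $z_i\in(0,F(x_0^i))$.

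The transform of $V_{R^i}$ is the least nonnegative concave majorant of $\hat R^i$ (Dayanik and Karatzas (2003, Section 5)). Hence

$$\hat V_{R^i}(y)=\hat R^i(y\wedge z_i).\tag{3}$$

Thus $\{V_{R^i}=R^i\}=(\alpha,x_{R^i}]$, where $x_{R^i}\equiv F^{-1}(z_i)$ is player $i$'s *stand-alone threshold*. Finally, by (2), H2, and H4,

$$k_i\equiv-(\hat R^i)''\ \text{ is positive and locally Lipschitz over }(0,z_i].\tag{4}$$

## 3 Mixed Strategies and Equilibrium Concept

### 3.1 Markov Strategies

Let $L^y_t$ be the local time of $X$ at $y$. It is jointly continuous, additive in time, and grows only when $X_t=y$. Moreover, $\mathbf P_x$-almost surely, $L^x_t>0$ for all $t>0$ (Revuz and Yor (1999, Chapter VI)).

As in DGM's definition of equilibrium, a *Markov strategy* is a pair $(\mu^i,S^i)$, where $S^i$ is closed in $\mathcal I$ and $\mu^i$ is a locally finite measure over $\mathcal I\setminus S^i$. Given the path of $X$, the players randomize independently, and player $i$ holds fast beyond time $t$ with probability

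$$\Lambda^i_t\equiv1_{\{t<\tau_{S^i}\}}\,\mathrm e^{-A^i_t},\qquad A^i_t\equiv\int_{\mathcal I\setminus S^i}L^y_t\,\mu^i(\mathrm dy).$$

The process $A^i$ is finite and continuous over $[0,\tau_{S^i})$, because the range of $X$ up to any such time is a compact subset of $\mathcal I\setminus S^i$.

We implement these strategies by the usual exponential clocks. Let

$$\tau^i_u\equiv\inf\{t\ge0:A^i_t>u\}\wedge\tau_{S^i},\qquad u>0.$$

Player $i$ concedes at $\gamma^i\equiv\tau^i_{U^i}$, where $U^1$ and $U^2$ are standard exponential variables, independent of each other and of $X$. From now on, $\mathbf E_x$ also integrates over them.

### 3.2 Markov-Perfect Equilibrium and Properties of Best Replies

**Definition 1.** *A profile of Markov strategies is a* Markov-perfect equilibrium *(MPE) if, for all $i$ and $x$,*

$$J^i(x,\gamma^i,\gamma^j)=\bar J^i(x)\equiv\sup_{\tau\in\mathcal T}J^i(x,\tau,\gamma^j).$$

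Given a profile, and with $\sup\emptyset\equiv\alpha$, let

$$s^i\equiv\sup S^i,\qquad s\equiv s^1\vee s^2,\qquad K^i\equiv\operatorname{supp}\mu^i\cap(s,\beta).$$

The next result contains all the probabilistic work needed for Theorem 1.

**Proposition 1.** *Under H1–H3, the following hold in any MPE:*

*(i) $\bar J^i\ge V_{R^i}$.*

*(ii) $\bar J^i=R^i$ over $S^i\cup K^i$, and hence $S^i\cup K^i\subset(\alpha,x_{R^i}]$.*

*(iii) $\bar J^i=J^i(\cdot,\tau_{S^i},\gamma^j)$.*

*(iv) If $s\le a<c\le\beta$ and $(a,c)\cap K^j=\emptyset$, then $\bar J^i$ is a linear combination of $\psi$ and $\phi$ over $[a,c]\cap\mathcal I$. It is a multiple of $\phi$ if $c=\beta$, and a multiple of $\psi$ if $a=\alpha$.*

Property (iv) includes the endpoints $a$ and $c$, even if player $j$ randomizes there. This is why no continuity theorem is required.

## 4 Main Results

### 4.1 The Alternating Structure of Mixed-Strategy MPEs

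**Theorem 1** (DGM, Theorem 2 and Corollary 1). *Assume H1–H4 and $x_{R^1}\ne x_{R^2}$. In any MPE, the restrictions of $\mu^1$ and $\mu^2$ to $(s^1\vee s^2,\beta)$ are purely atomic.*

*More precisely, unless both restrictions vanish, the players can be labeled so that $K^1$ consists of the odd-numbered terms, and $K^2$ of the even-numbered terms, of a sequence*

$$x_{R^1}=q_1>q_2>q_3>\cdots$$

*of length $N\le\infty$. Furthermore:*

1. *if $N$ is even, then $q_N>s^1>s^2$;*
2. *if $N$ is odd, then $q_N>s^2>s^1$;*
3. *if $N=\infty$, then $q_n\to\alpha$ and $S^1=S^2=\emptyset$.*

The reasoning runs downward from the highest randomization point. Whoever randomizes there must be at his stand-alone threshold, so only one player does. This is the sole use of asymmetry. His transformed value then follows a tangent to the strictly concave function $\hat R^i$, so he cannot be indifferent again until after his opponent's next randomization point, where the roles switch. Successive tangents to $\hat R^i$ cross nearly halfway between their points of contact. Adjacent gaps are therefore nearly equal when they are small, and the errors are summable.

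**Corollary 1.** *Under the assumptions of Theorem 1, for each $\underline x\in\mathcal I$ there is a $\delta>0$ such that, in every MPE, $q_n-q_{n+1}\ge\delta$ whenever $q_{n+1}\ge\underline x$.*

### 4.2 The Characterization Result

Write $\Delta w'(q)\equiv w'(q+)-w'(q-)$. DGM state the following result for interlaced supports. We require smoothness only above $s$, because $G^1$ need not be $\mathcal C^2$.

**Theorem 2** (DGM, Theorem 3). *Assume H1–H3. Let $s\in\mathcal I$, and let $\mu^1,\mu^2$ be finite measures with finite supports $K^1,K^2\subset(s,\beta)$. The profile $((\mu^1,\emptyset),(\mu^2,(\alpha,s]))$ is an MPE if and only if there are functions $w^i\in\mathcal C^0(\mathcal I)\cap\mathcal C^2((s,\beta)\setminus K^j)$, $i=1,2$, such that*

$$\mathcal Lw^i=rw^i\ \text{ over }(s,\beta)\setminus K^j,\qquad w^i(\beta-)=0,\tag{5}$$

$$w^1=G^1\ \text{ and }\ w^2=R^2\ \text{ over }(\alpha,s],\tag{6}$$

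$$\mu^j(\{q\})\,[G^i(q)-w^i(q)]+\tfrac12\Delta(w^i)'(q)=0\ \text{ for }q\in K^j,\tag{7}$$

$$w^i\ge R^i\ \text{ over }\mathcal I,\ \text{ with equality over }K^i,\tag{8}$$

$$\Delta(w^2)'(s)=0.\tag{9}$$

## Appendix A: Proofs for Section 3

**Proof of Proposition 1.** Fix $i$ and $x$. Player $i$'s realized payoff from planning to concede at $t\in[0,\infty]$ is

$$\Pi_t\equiv1_{\{t\le\gamma^j\}}\,\mathrm e^{-rt}R^i(X_t)+1_{\{t>\gamma^j\}}\,\mathrm e^{-r\gamma^j}G^i(X_{\gamma^j}).$$

By H1, $\sup_t|\Pi_t|$ is integrable and $\Pi$ is left-continuous over $(0,\infty]$.

(i) If $x\le x_{R^i}$, conceding at once yields $V_{R^i}(x)$. Otherwise, let $\tau$ be the hitting time of $x_{R^i}$. By (3), $V_{R^i}$ is a multiple of $\phi$ over $[x_{R^i},\beta)$, so $\mathrm e^{-rt}V_{R^i}(X_t)$ stopped at $\tau$ is a bounded martingale. By H3 and optional sampling given $U^j$,

$$\bar J^i(x)\ge\mathbf E_x[\Pi_\tau]\ge\mathbf E_x\big[\mathrm e^{-r(\tau\wedge\gamma^j)}V_{R^i}(X_{\tau\wedge\gamma^j})\big]=V_{R^i}(x).$$

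(ii)–(iii) Conditioning on $U^i$ gives $\bar J^i(x)=\int_0^\infty\mathbf E_x[\Pi_{\tau^i_u}]\,\mathrm e^{-u}\,\mathrm du$. None of these expectations exceeds $\bar J^i(x)$. Therefore

$$\mathbf E_x[\Pi_{\tau^i_u}]=\bar J^i(x)\quad\text{for almost every }u>0.\tag{A.1}$$

As $u\uparrow\infty$, we have $\tau^i_u\uparrow\tau_{S^i}$. Left-continuity and dominated convergence in (A.1) yield (iii).

Suppose that $x\in K^i$. For each $t>0$, $L^y_t$ is positive for $y$ near $x$, so $A^i_t>0$. Hence $\tau^i_u\downarrow0$ as $u\downarrow0$. Moreover, $\gamma^j>0$ almost surely, because $x\notin S^j$. Thus $\Pi_{\tau^i_u}\to R^i(x)$, and (A.1) yields $\bar J^i(x)=R^i(x)$. If $x\in S^i$, the same equality holds because $\gamma^i=0$. The inclusion in (ii) now follows from (i).

(iv) Let $x\in[a,c]\cap\mathcal I$, and let $T$ be the exit time from $(a,c)$. For finite $t\le T$, we have $L^y_t=0$ for $y\notin[a,c]$, and hence for $y\notin(a,c)$ by continuity. Because $\mu^j((a,c))=0$, it follows that $A^j_t=0$. Also, $X$ avoids $S^1\cup S^2$ before $T$. Consequently, $\tau_{S^i}=\gamma^j=\infty$ over $\{T=\infty\}$, while, over $\{T<\infty\}$,

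$$\tau_{S^i}=T+\tau_{S^i}\circ\theta_T\qquad\text{and}\qquad\tau^j_u=T+\tau^j_u\circ\theta_T\ \text{ for all }u>0.$$

By (iii) and the strong Markov property given $U^j$,

$$\bar J^i(x)=\mathbf E_x[\mathrm e^{-rT}\bar J^i(X_T)].\tag{A.2}$$

This requires no regularity of $\bar J^i$, as $X_T$ takes at most two values. The claim follows from (1). ∎

## Appendix B: Proofs for Section 4

**Proof of Theorem 1.** Let $\hat J^i$ be the transform of $\bar J^i$, and let $\hat K^i\equiv F(K^i)$ and $\hat s\equiv F(s)$. Each $\hat K^i$ is closed in $(\hat s,\infty)$ and contained in $(0,z_i]$. We may assume that $\hat K^1\cup\hat K^2$ is nonempty, so that it has a largest element $y_1$. Labels (i)–(iv) refer to Proposition 1.

**Step 1: The first point.** By (iv), each $\hat J^i$ is constant over $[y_1,\infty)$. By (i) and (3),

$$\hat J^i(y_1)\ge\hat R^i(z_i),\qquad i=1,2.\tag{B.1}$$

If $y_1\in\hat K^i$, the left-hand side equals $\hat R^i(y_1)$ by (ii), which forces $y_1=z_i$. As $z_1\ne z_2$, we can label the players so that $y_1=z_1\in\hat K^1\setminus\hat K^2$.

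**Step 2: Alternation.** Set $y_0\equiv\infty$. Suppose that the points of $\hat K^1\cup\hat K^2$ in $[y_n,\infty)$ are $y_1>\dots>y_n$, and that they belong alternately to $\hat K^1\setminus\hat K^2$ and $\hat K^2\setminus\hat K^1$. Let $i$ be such that $y_n\in\hat K^i$. The component of the open set $(\hat s,\infty)\setminus\hat K^j$ that contains $y_n$ has the form $(a,y_{n-1})$.

By (iv), $\hat J^i$ is affine over $[a,y_{n-1}]\cap(0,\infty)$. It majorizes $\hat R^i$ and touches it at the interior point $y_n$. Hence, writing $\ell_n$ for the tangent to $\hat R^i$ at $y_n$,

$$\hat J^i=\ell_n\quad\text{over }[a,y_{n-1}]\cap(0,\infty).\tag{B.2}$$

Because $y_n\le z_i$, strict concavity gives $\ell_n>\hat R^i$ over $(0,y_n)$ and $\ell_n(0)>\hat R^i(0+)=0$. By (ii), the interval $[a,y_n)$ therefore contains no point of $\hat K^i\cup F(S^i)$. There are two cases.

- If $a>\hat s$, then $a\in\hat K^j\setminus\hat K^i$, and the induction continues with $y_{n+1}\equiv a$.
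- If $a=\hat s$, then $y_1,\dots,y_n$ exhaust $\hat K^1\cup\hat K^2$. We cannot have $s=\alpha$, for (iv) would then give $\ell_n(0)=0$. Thus $s\in S^1\cup S^2$. As $s\notin S^i$, we obtain $s=s^j>s^i$.

With $q_n\equiv F^{-1}(y_n)$, this proves the theorem whenever the induction stops.

**Step 3: No accumulation.** Let $d_n\equiv y_n-y_{n+1}$, and consider $y_n,y_{n+2}\in\hat K^i$. By (B.2),

$$\ell_n(y_{n+1})=\hat J^i(y_{n+1})=\ell_{n+2}(y_{n+1}).$$

Subtracting $\hat R^i(y_{n+1})$ and applying Taylor's formula at $y_n$ and at $y_{n+2}$, we get

$$k_i(\xi)\,d_n^2=k_i(\xi')\,d_{n+1}^2\quad\text{for some }\xi,\xi'\in[y_{n+2},y_n].$$

Fix $\varepsilon\in(0,z_1\wedge z_2)$. By (4), there is a constant $C$ such that $\ln k_i$ is $C$-Lipschitz over $[\varepsilon,z_i]$ for $i=1,2$. Thus, as long as $y_{n+2}\ge\varepsilon$,

$$|\ln d_{n+1}-\ln d_n|\le\tfrac C2\,(y_n-y_{n+2}).$$

The right-hand sides telescope, with sum at most $Cy_1=Cz_1$. Hence

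$$d_n\ge\mathrm e^{-Cz_1}d_1\quad\text{whenever }y_{n+1}\ge\varepsilon.\tag{B.3}$$

In particular, only finitely many $y_n$ exceed $\varepsilon$. If the induction never stops, it follows that $y_n\to0$. The sequence then exhausts $\hat K^1\cup\hat K^2$, and $\hat s=0$, that is, $S^1=S^2=\emptyset$. In every case, $K^1$ and $K^2$ are countable, so the measures they carry are purely atomic. ∎

**Proof of Corollary 1.** Choose $\varepsilon\le F(\underline x)$ in Step 3. There is nothing to prove unless $y_2$ exists and $y_2\ge\varepsilon$. In that case, (B.1), (B.2), and Taylor's formula give

$$0<\hat R^2(z_2)-\hat R^2(z_1)\le\ell_2(y_1)-\hat R^2(y_1)\le\tfrac12\,d_1^2\max_{[\varepsilon,z_1]}|k_2|.$$

This bounds $d_1$ from below independently of the MPE. The claim follows from (B.3), because $F$ is Lipschitz over $[\underline x,x_{R^1}]$. ∎

**Proof of Theorem 2.**

**Step 1: The system (5)–(7) always has a solution.** Conditions (5) and (7) say that $\hat w^i$ is piecewise affine over $[F(s),\infty)$ and constant near infinity, with slope jumps

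$$\Delta(\hat w^i)'(F(q))=\frac{2\mu^j(\{q\})}{F'(q)}\,(\hat w^i-\hat G^i)(F(q)),\qquad q\in K^j.$$

Start from a constant $\kappa$ near infinity and extend leftward by this rule. The resulting value at $F(s)$ is affine in $\kappa$. The coefficient of $\kappa$ is found by taking $\kappa=1$ and replacing $\hat G^i$ by $0$. That choice produces a convex nonincreasing function, so the coefficient is at least $1$. Hence $\kappa$ can be chosen to match (6) at $s$.

**Step 2: A payoff identity.** Let $w^i$ solve (5)–(7). With $\Lambda^j_{0-}\equiv1$, define

$$M^i_t\equiv\mathrm e^{-rt}\Lambda^j_{t-}w^i(X_t)-\int_{[0,t)}\mathrm e^{-rv}G^i(X_v)\,\mathrm d\Lambda^j_v.$$

Because $w^i$ is bounded over $[s,\beta)$, H1 implies that $\sup_t|M^i_t|$ is integrable and that the first term vanishes at infinity. Integrating out $U^j$ gives, for each $\tau\in\mathcal T$,

$$J^i(x,\tau,\gamma^j)=\mathbf E_x\big[M^i_\tau-\mathrm e^{-r\tau}\Lambda^j_{\tau-}(w^i-R^i)(X_\tau)\big].\tag{B.4}$$

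Apply the Itô–Tanaka formula (Revuz and Yor (1999, Chapter VI)) before $\tau_{S^j}$. The drift above $s$ vanishes by (5), and the local-time terms at $K^j$ cancel by (7). By (6), $M^1$ is constant from $\tau_{S^2}$ on, so it is a uniformly integrable martingale. Likewise, $M^2$ is the sum of a local martingale and

$$\int_0^t\mathrm e^{-rv}\Lambda^1_v\Big[1_{\{X_v<s\}}(\mathcal LR^2-rR^2)(X_v)\,\mathrm dv+\tfrac12\Delta(w^2)'(s)\,\mathrm dL^s_v\Big],\tag{B.5}$$

which is zero up to $\tau_{S^2}$. Thus, for both players,

$$\mathbf E_x[M^i_\tau]=w^i(x)\quad\text{whenever }\tau\le\tau_{S^i}.\tag{B.6}$$

**Step 3: Necessity.** Take $w^i$ from Step 1. In an MPE, Proposition 1(iii), together with (B.4) and (B.6) at $\tau=\tau_{S^i}$, gives $w^i=\bar J^i$. Proposition 1(i)–(ii) then gives (8), which implies $\Delta(w^2)'(s)\ge0$.

Suppose that this inequality is strict. Then $\hat w^2(F(s))$ lies strictly below the chord of $\hat w^2$ over a small interval centered at $F(s)$ and disjoint from $F(K^1)$. Let $T$ be the exit time of $F(X)$ from that interval. As in the derivation of (A.2), player 2 earns $\mathbf E_s[\mathrm e^{-rT}w^2(X_T)]$ by conceding at $T+\tau_{S^2}\circ\theta_T$. By (1), this is $\phi(s)$ times the value of the chord at $F(s)$, and so exceeds $\bar J^2(s)$. This contradiction proves (9).

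**Step 4: Sufficiency.** Assume (5)–(9). The nonnegative function $w^2-R^2$ vanishes at $s$ together with its derivative, so its right second derivative at $s$ is nonnegative. By (5), $(\mathcal LR^2-rR^2)(s)\le0$, whence $s\le x_0^2$ by H2. Thus (B.5) is nonincreasing, and $M^1$ and $M^2$ are both uniformly integrable supermartingales. By (B.4) and (8),

$$J^i(x,\tau,\gamma^j)\le w^i(x)\quad\text{for all }\tau\in\mathcal T.$$

For $\tau=\tau^i_u$, we have $X_\tau\in K^i\cup S^i$ whenever $\tau<\infty$, and $w^i=R^i$ over this set. Hence equality holds by (B.4) and (B.6). Averaging over $u$ gives $J^i(x,\gamma^i,\gamma^j)=w^i(x)=\bar J^i(x)$, so the profile is an MPE. ∎
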